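# Certifying combined predictors without labeled data under pairwise independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods rank $M$ binary classifiers without labels by assuming that every *two* of them are independent given the true class. The exponentially small error bounds for combining them assume that *all* of them are mutually independent. Under the pairwise assumption alone, the best combination may have error of order $1/M$. How much of this gap can be closed by inspecting the unlabeled predictions?

We show that all of it can, up to a constant factor. Suppose the predictions are distributed as in a mutually independent model with Bayes error $\varepsilon_0$ and parameters bounded away from 0 and 1. Then pairwise independence already forces the maximum likelihood rule to have error $O(\varepsilon_0)$. We also solve the finite sample problem when the leading covariance eigenvalue is of order $M$. The smallest error bound that $S$ unlabeled instances can then certify, under pairwise independence alone, is of order
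$$\varepsilon_0+\frac{S^{-1/2}}{\log(2+S^{-1/2}/\varepsilon_0)}.$$
This rate is $1/(M\sqrt S)$ until $S$ is exponentially large, and it is attained in polynomial time. For $S\le M^2$, revealing the true labels would not improve it.

## Introduction

A hospital that pools several diagnostic algorithms, or a laboratory that grades answers with a panel of automated judges, needs both a combined verdict and a bound on how often that verdict is wrong. When true labels are unavailable, such a bound must rest on an assumption about how the panel's errors are related. It is therefore important to know how weak this assumption can be.

Parisi, Strino, Nadler and Kluger [1] assume that each *pair* of classifiers is independent given the label. This makes the off-diagonal covariance rank one, which suffices for their ranking. Their Spectral Meta-Learner (SML), however, is derived from the product likelihood of Dawid and Skene [2], which requires *mutual* independence. Jaffe, Nadler and Kluger [3] make the distinction explicit. Means and covariances leave the class imbalance undetermined, and their two estimators of it assume triplewise and mutual independence, respectively. The exponential error bounds in [4–6] also assume mutual independence. Pairwise independence gives Chebyshev bounds, of the kind used in [7], which are of order $1/M$.

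Estimating error rates without labels has been studied under independence assumptions as well [8, 9]. Steinhardt and Liang [9] estimate decomposable risks to accuracy of order $S^{-1/2}$ from three mutually independent groups of features. They suggest that with two groups upper bounds may still be possible. Pairwise independent classifiers need not contain even two large independent groups.

Other approaches drop independence altogether. The model is then only partially identified [10], and guarantees for the combined rule use outside information on the individual accuracies [11, 12].

In this paper we keep only the pairwise assumption of [1] and ask what else the unlabeled data can verify. We obtain four results.

1. The mistakes of a combined rule leave an observable trace. They make the votes *underdispersed* within the predicted classes.
2. If the predictions are distributed as in a mutually independent model, the true error is at most a constant times the error in that model. No parameter of the true model needs to be known.
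3. An efficient unsupervised learner outputs a confidence bound on its own error that is valid for every pairwise independent ensemble.
4. On data from a mutually independent model with a large spectral gap, this bound is optimal up to constants, for each such model and at every sample size above a constant.

## Problem setup

Let $\mathbf f=(f_1,\dots,f_M)\in\{-1,1\}^M$ be the predictions on a random instance with label $Y\in\{-1,1\}$. A *model* $P$ is a joint law of $(\mathbf f,Y)$ with $p_y=P(Y=y)>0$. Its *prediction law* is the marginal law of $\mathbf f$.

We write $\mathbf m_y=\mathbb E[\mathbf f\mid Y=y]$. Classifier $i$ has sensitivity $\psi_i$ and specificity $\eta_i$, and we put
$$\theta_i=\psi_i+\eta_i-1,\qquad \lambda=4p_+p_-\sum_i\theta_i^2 .$$
Thus $\lambda$ is the eigenvalue of the rank-one matrix $R=4p_+p_-\theta\theta^T$ of [1].

Unlabeled data cannot tell which class is called positive. We therefore define the error of a rule $\hat y=\hat y(\mathbf f)$ as
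$$\operatorname{err}_P(\hat y)=\min\{P(\hat y\ne Y),\,P(\hat y\ne -Y)\}.$$
We set $\operatorname{sign}0=1$ and write $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\mathbf 1_{\mathcal E}]$.

### Assumptions

The instances are i.i.d., and the true model is *pairwise*:
$$\operatorname{Cov}(f_i,f_j\mid Y=y)=0\qquad (i\ne j,\ y=\pm1). \tag{1}$$
For binary predictions this is pairwise conditional independence. We make no other assumption on how labels relate to predictions.

As a benchmark we use *product models* $P_0$, in which the classifiers are mutually independent given $Y$. Fix $\delta\in(0,1/2)$. A product model is *bounded* if all $p_y,\psi_i,\eta_i$ lie in $[\delta,1-\delta]$. It is *regular* if, in addition, $\lambda\ge\delta M$. Classifiers that are worse than random are allowed.

The log-odds of a product model,
$$L(\mathbf f)=\log\frac{P_0(Y=1\mid\mathbf f)}{P_0(Y=-1\mid\mathbf f)},$$
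is affine in $\mathbf f$. We call $\hat y^{\rm ML}=\operatorname{sign}L$, with the class prior included, the maximum likelihood rule. Its error under $P_0$ is the Bayes error $\varepsilon_0$. For regular models $\log(1/\varepsilon_0)\asymp M$, by Lemma 2 below.

Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\delta$ and on the confidence parameter $\alpha$ introduced later.

## Errors and underdispersion

To see why errors are visible, suppose that an affine score $W(\mathbf f)$ satisfies $\mathbb E[W\mid Y]=Y$. Pointwise,
$$(W-Y)^2-(W-\operatorname{sign}W)^2=4|W|\,\mathbf 1\{\operatorname{sign}W\ne Y\}.$$
By (1), the first square has the mean it would have for mutually independent classifiers. The second square is observable. So every mistake makes the predicted classes tighter than independent votes would be. A related comparison of distortions underlies Meilă's stability theorem for $k$-means [13].

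Two difficulties remain. The class means are unknown, and the maximum likelihood threshold is generally not midway between them. We handle the first by centering within the predicted classes. For the second, we replace the targets $\pm1$ by $\pm V(\mathbf f)$, where $V$ is a positive affine function.

Given affine functions $W,V$ and a margin $h\ge0$, define
$$D_+=\{W\ge h\},\qquad D_-=\{W<-h\},\qquad D_0=\{-h\le W<h\}.$$
Let $A_y=W-yV$, and let $a_{yi}$ be the coefficient of $f_i$ in $A_y$. The *underdispersion* is
$$\Gamma=-\sum_{y=\pm1}P(D_y)\gamma_y,\qquad \gamma_y=\sum_{i\ne j}a_{yi}a_{yj}\operatorname{Cov}(f_i,f_j\mid D_y). \tag{2}$$
It depends only on the prediction law, as do conditions (i) and (ii) below. All proofs are given in the Supplementary Information.

**Lemma 1.** *For each $B\ge1$ there are $n_0,c,C>0$, depending only on $B$, with the following property. Let $P$ be pairwise, $n\ge n_0$ and $0\le h\le 1/(8B^2)$. Assume that*

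*(i) the coefficient vectors of $W$ and $V$, excluding intercepts, have squared norm at most $B/n$, and $1/B\le V\le B$ on $\{-1,1\}^M$;*

*(ii) $P(D_\pm)\ge1/B$, and $d:=\max_y|\mathbb E[A_y\mid D_y]|\le1/(2B)$.*

*After possibly exchanging the class names, the quantities*
$$\varepsilon=P(\mathbf f\notin D_Y),\qquad \Phi=\mathbb E[|W|;\mathbf f\in D_{-Y}]+P(D_0)$$
*satisfy $\varepsilon\le C/n<1/2$ and*
$$c\,\Phi-C(d+1/n)\varepsilon\ \le\ \Gamma\ \le\ C\Phi+C(d+1/n)\varepsilon. \tag{3}$$
*Moreover, $|\gamma_y|\le C/n$.*

The remainder in (3) is proportional to the unknown error $\varepsilon$ itself. The lemma therefore remains useful far below the Chebyshev scale $1/n$.

## Maximum likelihood without mutual independence

To apply Lemma 1 to the maximum likelihood rule, we need a suitable $V$. Part (a) of the next lemma provides it.

**Lemma 2.** *Every bounded product model has the following properties.*

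*(a) There is an explicit affine function $K$ such that $c\lambda\le K\le C\lambda$ on $\{-1,1\}^M$ and*
$$\mathbb E_0[L-yK\mid Y=y]=\log(p_+/p_-)\qquad(y=\pm1).$$
*The coefficients of $f_i$ in $L$ and $K$ are $O(|\theta_i|)$.*

*(b) $e^{-C(1+\lambda)}\le\varepsilon_0\le e^{-\lambda/2}$, and $P_0(|L|\le t)\le2e^t\varepsilon_0$ for all $t\ge0$.*

*(c) If $\lambda$ exceeds a constant, then $\mathbb E_0[|L|;YL<0]\le C\varepsilon_0$.*

**Theorem 1.** *Let $P$ be any pairwise model whose prediction law equals that of a bounded product model $P_0$. After possibly exchanging the class names in $P$,*
$$P(\hat y^{\rm ML}\ne Y)\le C\varepsilon_0\qquad\text{and}\qquad d_{\rm TV}(P,P_0)\le C\varepsilon_0 .$$
*The constant depends only on $\delta$.*

Thus every upper bound on $\varepsilon_0$, including the exponential bounds in [5, 6], transfers to $P$. Apart from (1), the only hypothesis concerns the distribution of observable data. The theorem also determines the true class imbalance, sensitivities and specificities to within $O(\varepsilon_0)$.

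Exact equality $P=P_0$ cannot be expected. For $M\ge3$, adding a small multiple of $yf_1f_2f_3$ to the probability mass function of $P_0$ preserves both (1) and the prediction law.

Suppose $P$ were known to have the same $p_y,\psi_i,\eta_i$ as $P_0$. Then the log-loss of $L$ would be equal under the two models, by the maximum entropy identity used in [12]. This gives a short route to the theorem in that special case. Theorem 1 needs no such knowledge.

## Optimal certificates from a finite sample

A *certified learner* at level $\alpha\in(0,1/4)$ maps $S$ unlabeled prediction vectors to a rule $\hat y$ and a number $U$. It must satisfy
$$\Pr\big(\operatorname{err}_P(\hat y)\le U\big)\ge1-\alpha\qquad\text{for every pairwise model }P. \tag{4}$$
The output $U=1/2$ is always valid. We ask how small $U$ can be when the data come from a product model. Define
$$r=\varepsilon_0+\frac{S^{-1/2}}{\log(2+S^{-1/2}/\varepsilon_0)}. \tag{5}$$

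**Theorem 2.** *There is $S_0=S_0(\delta,\alpha)$ such that the following hold for all $M$ and all $S\ge S_0$.*

*(a) There is a polynomial-time certified learner with the following property. Whenever the prediction law is that of a regular product model, it outputs $U\le Cr$ with probability at least $1-\alpha$. The learner is given only $\delta$, $\alpha$ and the data.*

*(b) Under every regular product model, every certified learner outputs $U\ge cr$ with probability at least $1-2\alpha$.*

*(c) If $S\le M^2$, part (b) also holds for learners that see the $S$ true labels.*

For $S\le1/\varepsilon_0$ the rate is $r\asymp1/(M\sqrt S)$, and for $S\ge\varepsilon_0^{-2}$ it is $r\asymp\varepsilon_0$. By comparison, a labeled test set used without assumptions cannot certify an error below order $1/S$. For $S\ll M^2$, pairwise independence and unlabeled data thus give the smaller bound.

The rule in (a) is obtained by running a mean-centered SML and refitting the product model once, in the spirit of [1, 3, 4]. The certificate is built from a one-sided confidence bound on $\Gamma$. The lower bound rests on the following construction.

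**Lemma 3.** *There is a constant $C_*$ with the following property. Let $P_0$ be regular and $0<\varepsilon\le\delta/4$, and suppose that*
$$\zeta:=C_*\varepsilon\log(2+\varepsilon/\varepsilon_0)\le1/2.$$
*Then there is a pairwise model $P$, with the same $p_y,\psi_i,\eta_i$ as $P_0$, in which every rule has error at least $\varepsilon$, and*
$$|P(\mathbf f)/P_0(\mathbf f)-1|\le\zeta\qquad\text{for all }\mathbf f.$$
*Moreover, $d_{\rm TV}(P,P')\le2\varepsilon$ for some model $P'$ with $|P'(\mathbf f,y)/P_0(\mathbf f,y)-1|\le\zeta$ everywhere.*

Taking $\varepsilon=c/M$ shows that the Chebyshev rate cannot be improved without examining the prediction law. Together with Theorem 2, the lemma also gives the exact order of the cost of an imperfect fit.

**Corollary 1.** *Let $P_0$ be regular and $0<\zeta\le c$. Consider the pairwise models whose prediction law is within Hellinger distance $\zeta$ of that of $P_0$. The largest Bayes error among them is of order*
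$$\varepsilon_0+\frac{\zeta}{\log(2+\zeta/\varepsilon_0)} .$$

## Summary and Discussion

For bounded product fits, only the pairwise part of the Dawid–Skene assumption has to be taken on trust. The rest can be replaced by a check on the unlabeled predictions, at the cost of a constant factor in the error. For regular models, Eq. (5) gives the best guarantee such a check can provide from $S$ instances.

These results have three limitations. First, the constants have not been optimized, and we report no experiments. A practical certificate would need sharper constants.

Second, Eq. (1) must hold to the precision of the desired bound. If each label is flipped independently with a small probability $u$, the predictions do not change and the conditional covariances are $O(u)$. Yet every rule then has error at least $u$. No method without labels can avoid this limitation.

Third, Theorem 2 assumes $\lambda\ge\delta M$, although Theorem 1 does not. We leave open the optimal finite sample certificate for weaker ensembles, for more than two classes, and under $k$-wise independence with $k\ge3$.

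---

# Supplementary Information

## A. Covariance within the predicted classes

*Proof of Lemma 1.* In this section constants depend only on $B$.

**A preliminary error bound.** Let $Z=W(\mathbf f)-W(\mathbf m_Y)$. By (1) and (i), $\mathbb EZ^2\le B/n$. Since $yW=V+yA_y$, conditions (i) and (ii) give $y\,\mathbb E[W;D_y]\ge1/(2B^2)$. For large $n_0$ it follows that
$$y\,\mathbb E[W(\mathbf m_Y);D_y]\ge1/(4B^2)\qquad(y=\pm1).$$
So one of the two numbers $W(\mathbf m_\pm)$ is at least $1/(4B^2)$, and the other is at most $-1/(4B^2)$. Name the classes so that $yW(\mathbf m_y)\ge1/(4B^2)$.

On the event $\mathcal E=\{\mathbf f\notin D_Y\}$ we have $YW\le h$, and hence $|Z|\ge\max\{|W|,1/(8B^2)\}$. Therefore
$$\varepsilon\le C/n,\qquad \mathbb E[W^2;\mathcal E]\le B/n,\qquad p_y\ge P(D_y)-\varepsilon\ge1/(2B). \tag{S1}$$

**Changing the conditioning.** Put $\bar{\mathbf m}_y=\mathbb E[\mathbf f\mid D_y]$ and $d_y=A_y(\bar{\mathbf m}_y)$, so that $|d_y|\le d$. For $\mathbf x\in[-1,1]^M$ let
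$$\begin{aligned}q_y(\mathbf x)&=\sum_{i\ne j}a_{yi}a_{yj}(x_i-\bar m_{yi})(x_j-\bar m_{yj})\\&=(A_y(\mathbf x)-d_y)^2-\sum_i a_{yi}^2(x_i-\bar m_{yi})^2 .\end{aligned} \tag{S2}$$
The last sum is at most $16B/n$, and $\gamma_y=\mathbb E[q_y\mid D_y]$. By (S1),
$$\mathbb E[(A_y-d_y)^2;\mathcal E]\le C/n. \tag{S3}$$

The variable $e_y=\mathbf 1\{Y=y\}-\mathbf 1_{D_y}$ vanishes outside $\mathcal E$, and
$$p_y(\mathbf m_y-\bar{\mathbf m}_y)=\mathbb E[(\mathbf f-\bar{\mathbf m}_y)e_y].$$
This gives $\|\mathbf m_y-\bar{\mathbf m}_y\|_\infty\le C\varepsilon$. Taking the inner product with $(a_{yi})_i$ and using Cauchy–Schwarz with (S3) gives $(A_y(\mathbf m_y)-d_y)^2\le C\varepsilon/n$. Hence $|q_y(\mathbf m_y)|\le C\varepsilon/n$.

By (1), $\mathbb E[q_y;Y=y]=p_yq_y(\mathbf m_y)$. Consequently
$$-P(D_y)\gamma_y=\mathbb E[q_ye_y]+O(\varepsilon/n). \tag{S4}$$
With (S2) and (S3), this proves $|\gamma_y|\le C/n$.

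**The contribution of the errors.** We sum (S4) over $y$ and evaluate $\sum_yq_ye_y$ in three cases.

- On $D_Y$ it is zero.
- On $D_0$ it equals $q_Y=A_Y^2+O(d+1/n)$, where $1/(2B)\le|A_Y|\le2B$.
- On $D_{-Y}$ it equals $q_Y-q_{-Y}$. There $A_Y^2-A_{-Y}^2=4V|W|$, so by (S2)
$$\big|q_Y-q_{-Y}-4V|W|\big|\le4d|W|+C(d+1/n).$$

Since $4d\le2V$ and $1/B\le V\le B$, taking expectations yields (3). $\square$

## B. The maximum likelihood rule

*Proof of Lemma 2.* Note that $\lambda\asymp\sum_i\theta_i^2$. Write $L=\log(p_+/p_-)+\sum_iL_i(f_i)$, where $L_i$ is the log-likelihood ratio of classifier $i$. Boundedness gives $|L_i|\le C|\theta_i|$.

(a) For distinct $u,v>0$ let $\ell=(u-v)/\log(u/v)$ be their logarithmic mean, and define
$$k_{u,v}(z)=u+v-\frac{2uv}{\ell}+\Big(\frac{u+v}{\ell}-2\Big)z .$$
Substitution gives
$$k_{u,v}(u)=u\log(u/v)-u+v,\qquad k_{u,v}(v)=v\log(v/u)+u-v .$$
The inequalities $\sqrt{uv}\le\ell\le(u+v)/2$ show that $k_{u,v}(z)\ge(\sqrt u-\sqrt v)^2$ for all $z\ge0$. Set $k_{u,u}=0$.

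Now take $u=\psi_i$, $v=1-\eta_i$ and $z_i=(1+f_i)/2$, and put
$$K_i=k_{u,v}(z_i)+k_{1-u,1-v}(1-z_i),\qquad K=\sum_iK_i .$$
The conditional means of $z_i$ are $u$ and $v$. Hence $\mathbb E_0[K_i\mid Y=y]=y\,\mathbb E_0[L_i\mid Y=y]$, which gives the stated identity.

Since $u-v=\theta_i$, we have $K_i\ge\theta_i^2/4$. The conditional mean of $K_i$ is a Kullback–Leibler divergence, at most $C\theta_i^2$. As $K_i\ge0$ and each value of $f_i$ has conditional probability at least $\delta$, we also get $K_i\le C\theta_i^2$. This proves (a).

(b) We have $\varepsilon_0=\sum_{\mathbf f}\min_yP_0(\mathbf f,y)$. Let $H=\sum_{\mathbf f}\sqrt{P_0(\mathbf f,1)P_0(\mathbf f,-1)}$. Then $\varepsilon_0\le H$, and $H^2\le\varepsilon_0$ by Cauchy–Schwarz.

The sum $H$ is $\sqrt{p_+p_-}$ times a product over classifiers. Its $i$th factor is $\sqrt{uv}+\sqrt{(1-u)(1-v)}$, which lies between $e^{-C\theta_i^2}$ and $\sqrt{1-\theta_i^2}$. This gives the bounds on $\varepsilon_0$. The last claim follows from $\varepsilon_0=\mathbb E_0[(1+e^{|L|})^{-1}]$.

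(c) Condition on $Y=y$, and let $T=yL$ and $\varphi(t)=\min(t,0)$. By (a), $\mathbb ET\ge c\lambda$ for large $\lambda$. Since $T\varphi(T)\ge0$,
$$\operatorname{Cov}(T,\varphi(T))\ge c\lambda\,\mathbb E[|T|;T<0].$$

The same covariance equals $\sum_i\operatorname{Cov}(yL_i,\varphi(T))$. By independence, the $i$th term is the mean of the conditional covariance given the other coordinates. That conditional covariance is at most $C\theta_i^2$. It vanishes unless some value of $f_i$ makes $T<0$, an event of probability at most $\Pr(T<0)/\delta$.

The sum is thus at most $C\lambda\Pr(T<0)$. Comparing the two bounds and averaging over $y$ proves (c). $\square$

*Proof of Theorem 1.* Here $\lambda$ refers to $P_0$. If $\lambda$ is below a constant, then $\varepsilon_0\ge c$ and there is nothing to prove. Otherwise take
$$W=L/\lambda,\qquad V=K/\lambda,\qquad h=0,\qquad n=\lambda .$$
Condition (i) of Lemma 1 holds for some $B=B(\delta)\ge2/\delta$, by Lemma 2(a).

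We check (ii) under $P_0$. First, $P_0(D_y)\ge\delta-\varepsilon_0\ge\delta/2$. Next, by Lemma 2,
$$|\mathbb E_0[A_y;D_y]|\le|\mathbb E_0[A_y;Y=y]|+\mathbb E_0[|W|+V;\hat y^{\rm ML}\ne Y]\le C(1/\lambda+\varepsilon_0).$$
So $d\le C/\lambda$. The two models have the same prediction law. Hence Lemma 1 applies to both, with the same $d$ and the same $\Gamma$.

Under $P_0$, the upper bound in (3) and Lemma 2(c) give $\Gamma\le C\varepsilon_0/\lambda$. Under $P$, let $\varepsilon=P(\hat y^{\rm ML}\ne Y)$, with the classes named as in Lemma 1. The lower bound in (3) then gives
$$\mathbb E[|L|;\hat y^{\rm ML}\ne Y]\le C'(\varepsilon_0+\varepsilon).$$
Split the errors according to whether $|L|\le2C'$. By Lemma 2(b) and Markov's inequality,
$$\varepsilon\le2e^{2C'}\varepsilon_0+\tfrac12(\varepsilon_0+\varepsilon).$$
Hence $\varepsilon\le C\varepsilon_0$.

Finally, couple the two models through a common $\mathbf f$. Their labels can differ only if one of them differs from $\hat y^{\rm ML}$. Thus $d_{\rm TV}(P,P_0)\le\varepsilon+\varepsilon_0$. $\square$

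## C. A certified meta-learner

This section proves Theorem 2(a). Put $\sigma=S^{-1/2}$ and $N=\lfloor S/5\rfloor$.

To *give up* means to return any rule together with $U=1/2$. The learner gives up if $M<M_0$. This is harmless, since then $r\ge\varepsilon_0\ge c$. The constants $M_0$ and $S_0$ are chosen last.

"With high probability" means with probability at least $1-\alpha/10$, given the earlier batches. Each of Sections C.2 and C.3 uses fewer than ten such events.

### C.1 The algorithm

Use four disjoint batches, of sizes $N,N,N$ and $2N$.

**Batch 1.** Compute the sample mean $\hat{\boldsymbol\mu}$, the sample covariance $\hat Q$ and its leading unit eigenvector $\hat{\mathbf v}$. Let $g(\mathbf f)=\operatorname{sign}\big(\hat{\mathbf v}\cdot(\mathbf f-\hat{\boldsymbol\mu})\big)$.

**Batch 2.** Treat $g$ as the label, estimate $p_y,\psi_i,\eta_i$ by frequencies, and clip the estimates to $[\delta,1-\delta]$. Undefined frequencies are set to $1/2$. This gives a bounded product model, with associated $\hat L,\hat K,\hat\lambda$. Give up if $\hat\lambda<\delta M/2$. Otherwise set
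$$W=\hat L/M,\qquad V=\hat K/M,\qquad \hat y=\operatorname{sign}W.$$
For some $B=B(\delta)\ge4/\delta$, condition (i) holds with $n=M$, and also $|W|\le B$. Take $h=1/(8B^2)$ if $S\le M^2$, and $h=0$ otherwise.

**Batch 3.** Let $\tilde p_y$ and $\tilde A_y$ be the averages of $\mathbf 1_{D_y}$ and $A_y\mathbf 1_{D_y}$. By Hoeffding's inequality, there is $C_0$ such that under any model, with high probability, all four averages are within $C_0\sigma$ of their means. Put
$$\hat d=B\big(\max_y|\tilde A_y|+C_0\sigma\big).$$
Give up unless $\tilde p_\pm\ge\delta/2$ and $\hat d\le d_0$, where $d_0\le1/(2B)$ is a small constant. Let $\tilde F$ be the empirical version of $F(t)=P(|W|\le t)$.

**Batch 4.** Form $N$ disjoint pairs $(\mathbf f,\mathbf f')$, and for each pair compute
$$G=\sum_{y=\pm1}\frac{\mathbf 1\{\mathbf f,\mathbf f'\in D_y\}}{2\tilde p_y}\sum_{i\ne j}a_{yi}a_{yj}(f_i-f_i')(f_j-f_j').$$
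Completing the square as in (S2) gives $G\ge-4B^2/M$. With $\kappa=M\sigma/(8B^2)$, we therefore have $\kappa G\ge-1/2$. Following the idea of Catoni's mean estimator [14], define
$$T=-\frac1{N\kappa}\sum_{k=1}^N\log(1+\kappa G_k),\qquad \hat\Gamma=\max(T,0)+\frac{C_1\sigma}M .$$

**Output.** With sufficiently large constants $C_1,C_2$, return $\hat y$ and
$$U=\begin{cases}C_2\hat\Gamma, & S\le M^2,\\[4pt] C_2\displaystyle\inf_{t\ge C_2(\hat d+1/M)}\big\{\tilde F(t)+1/S+\hat\Gamma/t\big\}, & S>M^2.\end{cases}$$
Since $\tilde F$ is a step function, the infimum is found by sorting. All steps take polynomial time.

### C.2 Validity under every pairwise model

Suppose the four averages in Batch 3 are accurate and the learner does not give up. Then $P(D_y)\ge\delta/4\ge1/B$ and $d\le\hat d\le d_0$. So Lemma 1 applies, and $\operatorname{err}_P(\hat y)\le\varepsilon$.

Because $|\gamma_y|\le C/M$,
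$$\mathbb EG=\sum_y\frac{P(D_y)^2}{\tilde p_y}\gamma_y=-\Gamma+O(\sigma/M). \tag{S5}$$
The positive variable $\prod_k(1+\kappa G_k)$ has mean at most $\exp(N\kappa\,\mathbb EG)$. By Markov's inequality, with high probability,
$$T\ge-\mathbb EG-\frac{\log(10/\alpha)}{N\kappa}\ge\Gamma-\frac{C\sigma}M .$$
Thus $\hat\Gamma\ge\Gamma$ when $C_1$ is large.

If $S\le M^2$, then $\Phi\ge h\varepsilon$. For small $d_0$ and large $M_0$, Eq. (3) gives $\Gamma\ge c\varepsilon$. Hence $\varepsilon\le U$.

If $S>M^2$, then $\varepsilon\le F(t)+\Phi/t$ for every $t>0$. By (3), $\Phi\le C\hat\Gamma+C(\hat d+1/M)\varepsilon$. For large $C_2$, every $t\ge C_2(\hat d+1/M)$ therefore satisfies
$$\varepsilon\le2F(t)+2C\hat\Gamma/t .$$
It remains to show that, with high probability, $F(t)\le4\tilde F(t)+C/S$ for all $t$.

Let $c_*$ be a large constant. For each $j\ge0$ with $2^jc_*\le N$, let $t_j=\min\{t:F(t)\ge2^jc_*/N\}$. By Chernoff's bound, $\tilde F(t_j)\ge F(t_j)/2$ for all $j$, except with probability $\sum_j\exp(-2^jc_*/8)\le\alpha/10$. On this event, if $2^jc_*/N\le F(t)<2^{j+1}c_*/N$, then $\tilde F(t)\ge\tilde F(t_j)\ge F(t)/4$. All other $t$ have $F(t)<c_*/N$. This proves (4).

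### C.3 Size of the certificate

The distribution of $U$ depends only on the prediction law. We may thus assume that the model is the regular product model $P_0$.

**The fitted model.** Let $\boldsymbol\mu$ and $Q$ be the mean and covariance of $\mathbf f$. The matrix $Q-R$ is diagonal, with norm at most 1. Each entry of $\hat Q-Q$ and of $\hat{\boldsymbol\mu}-\boldsymbol\mu$ has second moment $O(\sigma^2)$. Applying Markov's inequality to the sums of squares gives, with high probability,
$$\|\hat Q-R\|\le1+CM\sigma,\qquad\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le C\sqrt M\sigma .$$

With $\mathbf v=\theta/\|\theta\|$, the definition of $\hat{\mathbf v}$ implies $\lambda(\hat{\mathbf v}\cdot\mathbf v)^2\ge\lambda-2\|\hat Q-R\|$. We can therefore name the classes so that $\hat{\mathbf v}\cdot\mathbf v\ge1/2$. Since $\mathbf m_y-\boldsymbol\mu=2yp_{-y}\theta$, we get $y\hat{\mathbf v}\cdot(\mathbf m_y-\hat{\boldsymbol\mu})\ge c\sqrt M$. Hoeffding's inequality now gives $P_0(g\ne Y)\le e^{-cM}$.

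In Batch 2, the averages of $\mathbf 1\{g=y\}$ and $f_i\mathbf 1\{g=y\}$ estimate $p_y$ and $p_ym_{yi}$ with mean absolute error $O(\sigma+e^{-cM})$. Clipping does not increase the parameter errors. So, with high probability,
$$\Delta:=|\hat p_+-p_+|+\frac1M\sum_y\|\hat{\mathbf m}_y-\mathbf m_y\|_1\le C(\sigma+e^{-cM}).$$
It follows that $\hat\lambda\ge\delta M/2$ and $\max_{\mathbf f}|\hat L-L|\le CM\Delta$.

Lemma 2(a), applied to the fitted model, gives $A_y(\hat{\mathbf m}_y)=O(1/M)$ and $a_{yi}=O(1/M)$. Hence $|A_y(\mathbf m_y)|\le C(\Delta+1/M)$, and so $yW(\mathbf m_y)\ge1/(2B)$. Another application of Hoeffding's inequality gives
$$\varepsilon=P_0(\mathbf f\notin D_Y)\le e^{-cM}.$$
Since $A_y$ is bounded, $d\le C(\sigma+1/M)$. With high probability $\hat d$ obeys the same bound, and the learner does not give up.

**The estimated underdispersion.** By mutual independence,
$$\mathbb E_0[(A_y-A_y(\mathbf m_y))^4;D_y]\le C/M^2+C\varepsilon\le C/M^2 .$$
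Completing the square in $G$ then gives $\mathbb EG^2\le C/M^2$. For $x\ge-1/2$ we have $-\log(1+x)\le-x+x^2$. Thus
$$T\le-\frac1N\sum_kG_k+\frac\kappa N\sum_kG_k^2 .$$
Chebyshev's and Markov's inequalities, together with (S5), show that with high probability
$$\hat\Gamma\le\max(\Gamma,0)+C\sigma/M. \tag{S6}$$
Also $\sigma/M\le Cr$, because $\log(1/\varepsilon_0)\le CM$.

**The case $S\le M^2$.** By (3), $\Gamma\le C\varepsilon\le C/M^2\le C\sigma/M$. Hence $U\le C\sigma/M\le Cr$.

**The case $S>M^2$.** Now $|\hat L-L|\le C$ and $d,\hat d\le C/M$. A mistake of $\hat y$ implies $YL\le C$. By Lemma 2(b) and (c), both $\varepsilon$ and $M\Phi=\mathbb E_0[|\hat L|;\hat y\ne Y]$ are $O(\varepsilon_0)$. Eqs. (3) and (S6) give
$$\hat\Gamma\le C(\varepsilon_0+\sigma)/M.$$

Let $x=\sigma/\varepsilon_0$ and $t=\big(C_3+\tfrac12\log(2+x)\big)/M$. Choose the constant $C_3$ so that $t$ is allowed in the infimum. By Lemma 2(b), $F(t)\le C\varepsilon_0\sqrt{2+x}$. By Markov's inequality, $\tilde F(t)$ obeys such a bound with high probability. Therefore
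$$U\le C\Big(\varepsilon_0\sqrt{2+x}+\sigma^2+\frac{\varepsilon_0+\sigma}{\log(2+x)}\Big)\le Cr .$$
The last step uses $\sqrt{2+x}\le C\big(1+x/\log(2+x)\big)$ and $\sigma^2\le\sigma/M$. $\square$

## D. Errors that the predictions do not reveal

We use the General Hypercontractivity Theorem [15, Chapter 10]. Let $\Pi$ be a product measure in which every value of every coordinate has probability at least $\delta$. Let $\mathcal T_\rho$ be the averaging operator that, independently for each coordinate, keeps it with probability $\rho$ and otherwise resamples it. Suppose $q>2$, $1/q+1/q'=1$ and $0\le\rho\le(q-1)^{-1/2}\delta^{1/2-1/q}$. Then
$$\|\mathcal T_\rho\varphi\|_q\le\|\varphi\|_2,\qquad\|\mathcal T_\rho\varphi\|_2\le\|\varphi\|_{q'} .$$

We need two consequences. Taking $q=4$ and applying Hölder's inequality gives
$$\|\varphi\|_2\le C\|\varphi\|_1\qquad\text{whenever }\deg\varphi\le2. \tag{S7}$$
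Next, let $c_0=1/(2+\log(1/\delta))$, $0<s\le1$ and $1/q=1/2-c_0s$. The upper limit on $\rho$ is then at least $(1-2c_0s)\delta^{c_0s}\ge1-s$. Hence
$$\|\mathcal T_{1-s}\varphi\|_2^2\le(\mathbb E_\Pi\varphi)^{1+2c_0s}\qquad\text{whenever }0\le\varphi\le1. \tag{S8}$$

*Proof of Lemma 3.* We exchange the labels of two groups of nearby prediction vectors, and then repair the moments of order at most two. The repair uses duality and hypercontractivity, as in [16].

Let $\Pi_y$ be the law of $\mathbf f$ given $Y=y$ under $P_0$. For a large constant $C_4$, put
$$s=C_4\log(2+\varepsilon/\varepsilon_0)/M .$$

**Choosing the labels to exchange.** We construct measures $\omega_\pm$ of equal total mass, lying in $[\varepsilon/2,\varepsilon]$, such that
$$\omega_y\le\tfrac14p_y\Pi_y,\qquad\Big|\int\varphi\,d(\omega_+-\omega_-)\Big|\le8\varepsilon s\|\varphi\|_\infty \tag{S9}$$
for every $\varphi$ that depends on at most two coordinates. If $s\ge1$, take $\omega_y=\varepsilon\Pi_y$.

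Suppose $s<1$. The measure $\nu=\min_yp_y\Pi_y$ has mass $\varepsilon_0$. Draw $\mathbf x$ from $\nu/\varepsilon_0$. For each $y$, form $\mathbf x_y$ by resampling each coordinate of $\mathbf x$ from $\Pi_y$, independently with probability $s$.

Let $u_y=\mathcal T_{1-s}(d\nu/d\Pi_y)$, with the operator taken under $\Pi_y$. By reversibility, $\mathbf x_y$ has density $u_y/\varepsilon_0$ with respect to $\Pi_y$. By (S8),
$$\mathbb E\,u_y(\mathbf x_y)=\|u_y\|_2^2/\varepsilon_0\le\varepsilon_0^{2c_0s}.$$
So the event $\mathcal G$ that $u_y(\mathbf x_y)\le4\varepsilon_0^{2c_0s}$ for both $y$ has probability at least $1/2$.

Define $\omega_y(\cdot)=\varepsilon\Pr(\mathbf x_y\in\cdot\,,\ \mathcal G)$. Since $\varepsilon_0\le e^{-\delta M/2}$, for large $C_4$ we have
$$\frac{d\omega_y}{d\Pi_y}\le4\frac\varepsilon{\varepsilon_0}\,\varepsilon_0^{2c_0s}\le4\frac\varepsilon{\varepsilon_0}\Big(2+\frac\varepsilon{\varepsilon_0}\Big)^{-\delta c_0C_4}\le\frac\delta4 .$$
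The probability that $\mathbf x_+$ and $\mathbf x_-$ differ on a given pair of coordinates is at most $4s$. This proves (S9).

**Repairing the moments.** Under $\Pi_y$, the products of at most two distinct standardized coordinates form an orthonormal basis of the polynomials of degree at most two. There are at most $2M^2$ of them, each bounded by $1/\delta$. By (S9), Cauchy–Schwarz and (S7), every such polynomial satisfies
$$\Big|\int\varphi\,d(\omega_y-\omega_{-y})\Big|\le C\varepsilon sM\|\varphi\|_{L^2(\Pi_y)}\le\zeta\,p_y\|\varphi\|_{L^1(\Pi_y)} .$$
The last inequality fixes $C_*$.

By the Hahn–Banach theorem there is a function $g_y$ with $\|g_y\|_\infty\le\zeta$ such that
$$p_y\int\varphi\,g_y\,d\Pi_y=\int\varphi\,d(\omega_y-\omega_{-y})\qquad\text{whenever }\deg\varphi\le2 .$$
Define
$$P'(\cdot,y)=(1+g_y)p_y\Pi_y,\qquad P(\cdot,y)=P'(\cdot,y)-\omega_y+\omega_{-y}.$$
Taking $\varphi=1$ shows that $P'$ is a probability measure.

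Since $\zeta\le1/2$, Eq. (S9) gives $P(\cdot,y)\ge\omega_++\omega_-$ for both $y$. So $P$ is a model with Bayes error at least $\varepsilon$. Within each class it has the same moments of order at most two as $P_0$. It is therefore pairwise, with the same $p_y,\psi_i,\eta_i$. Finally, $P$ and $P'$ have the same prediction law, and $d_{\rm TV}(P,P')\le2\varepsilon$. $\square$

*Proof of Theorem 2(b) and (c).* Apply Lemma 3 with
$$\varepsilon=\frac{c_1\sigma}{\log(2+\sigma/\varepsilon_0)},$$
where $c_1$ is small. Then $\varepsilon\le\min(\sigma,\delta/4)$ and $\zeta\le C_*c_1\sigma$.

The $\chi^2$ divergence between the two prediction laws is at most $\zeta^2$. The laws of $S$ unlabeled instances are thus within total variation distance
$$\tfrac12\sqrt{(1+\zeta^2)^S-1}\le\alpha/2 .$$
Under $P$, Eq. (4) forces $U\ge\varepsilon$ with probability at least $1-\alpha$. Under $P_0$ the same event therefore has probability at least $1-2\alpha$.

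Eq. (4), applied to $P_0$ itself, forces $U\ge\varepsilon_0$ with probability at least $1-\alpha$. The larger of $\varepsilon$ and $\varepsilon_0$ is at least $cr$, which proves (b).

For labeled samples we compare $P$ with $P_0$ through $P'$. This adds at most $2S\varepsilon$ to the total variation distance. If $S\le M^2$, then
$$\log(2+\sigma/\varepsilon_0)\ge\log(2+e^{\delta M/2}/M)\ge cM.$$
Hence $2S\varepsilon\le Cc_1\sqrt S/M\le\alpha/2$ for small $c_1$, and the same argument proves (c). $\square$

*Proof of Corollary 1.* We take the Hellinger distance to be the Euclidean distance between the square roots of the mass functions.

For the lower bound, use $P_0$ itself and the model of Lemma 3 with $\varepsilon=c\zeta/\log(2+\zeta/\varepsilon_0)$.

For the upper bound, use Theorem 2(a) with $\alpha=1/8$ and $S=\lfloor(4\zeta)^{-2}\rfloor\ge S_0$. For any $P$ in the stated class, the laws of the unlabeled sample under $P$ and $P_0$ are within total variation distance $\sqrt S\zeta\le1/4$. So under $P$, the event $\operatorname{err}_P(\hat y)\le U\le Cr$ has probability at least $1/2$. The Bayes error of $P$ is therefore at most $Cr$. Since $S^{-1/2}\asymp\zeta$, the claim follows. $\square$
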